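\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\cl}{cl}
\newcommand{\Explore}{\textsc{Explore}}

\title{Efficient M\"obius Transformations without gap search:\\
$O(|\Omega|)$ bitset operations per focal point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transformations of Dempster-Shafer Theory can be confined to the focal points of a mass function, that is, to the closure $M$ of its support $S\subseteq 2^\Omega$ under intersection. The Efficient M\"obius Transformations of Chaveroche, Davoine and Cherfaoui do this in $O(|\iota(M)|\,|M|\,\epsilon)$ operations, where $|\iota(M)|\le|\Omega|$ and $\epsilon$ is the average cost of searching $M$ for the least superset of a set. Finding $M$ costs them another $O(|S|\,|M|)$ operations. In this paper, we remove both costs. We give a deterministic algorithm that computes, from $S$ alone, the family $M$ and the zeta and M\"obius transforms on it in $O(|\Omega|\,|M|)$ operations in the worst case. As in the earlier work, an operation on a bitset of length $|\Omega|$ has unit cost. More precisely, the bound is $O(|\Omega|\,|S|+r|M|)$, where $r\le\min(|S|,|\iota(M)|+1)$ is the smaller of the numbers of join-irreducible and meet-irreducible elements of $M\cup\{\Omega\}$. If $M$ lies in a finite distributive lattice accessible only through meets, joins and comparisons, and the list $\iota(M)$ is given, then $\epsilon$ can be replaced by $\log(|\iota(M)|+1)$.
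\end{abstract}

\section{Introduction}

In Dempster-Shafer Theory (DST) \cite{shafer}, a state of belief about a variable with values in a finite frame $\Omega$ is a mass function on the subsets of $\Omega$. Such functions are combined and decomposed by means of zeta and M\"obius transforms. The \emph{Fast M\"obius Transform} (FMT) \cite{kennes} evaluates these transforms in $O(|\Omega|\,2^{|\Omega|})$ operations, however small the support $S$ of the mass function may be. Yet all the relevant values are carried by the \emph{focal points} \cite{focal}, which form the closure $M$ of $S$ under intersection.

The \emph{Efficient M\"obius Transformations} (EMT) of Chaveroche, Davoine and Cherfaoui \cite{emt} adapt the FMT to $M$ and, more generally, to any meet-closed subset of a finite distributive lattice. Their main theorem gives the running time $O(|\iota(M)|\,|M|\,\epsilon)$. Here $\iota(M)$ is a list of at most $|\Omega|$ elements that play the role of singletons. The factor $\epsilon$ is the average cost of ``bridging a gap'', i.e.\ of finding the least member of $M$ above a given element. A scan of $M$ gives $\epsilon=O(|M|)$. The discussion in \cite{emt} quotes the running time without $\epsilon$, but a constant $\epsilon$ is obtained there only for favorable instances. In addition, $M$ must be known beforehand. Computing it takes $O(|S|\,|M|)$ operations, which can exceed the cost of the FMT. For large supports, \cite{emt} therefore works in the sublattice generated by $S$, which can be exponentially larger than $M$.

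Outside DST, the closest work is that of Bj\"orklund, Husfeldt, Kaski, Koivisto, Nederlof and Parviainen \cite{bhkknp}. They proved that a lattice with $v$ elements and $n$ join-irreducibles has zeta and M\"obius circuits of size $O(nv)$. These circuits are easy to write down once the joins with the irreducibles are known \cite[Algorithm 1]{kkw}. In an intersection-closed family, however, computing such a join is exactly bridging a gap, and the construction time reported in \cite{emt} for the circuits of \cite{bhkknp} is $O(|\Omega|\,2^{|\Omega|})$. Later bounds for semimodular lattices \cite{kkw} and for posets of small width \cite{psp} also take the lattice or its diagram as input. On the full powerset, linear circuits over a field can be smaller than the FMT \cite[Theorem E(a)]{tomar}, but they still have at least $2^{|\Omega|}$ nodes. Finally, the classical bounds for generating $M$, such as $O((|\Omega|+|S|)\,|S|\,|M|)$ \cite{nr} and $O(|\Omega|\,|S|\,|M|)$ \cite{ms} elementary steps, are at least quadratic in $|M|$ when $S$ is a constant fraction of $M$.

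In this paper, we show that no search is needed. We count one step per bitset operation, as \cite{emt} does (Section \ref{sec:cost} gives the model), and prove the following worst-case bounds.
\begin{itemize}
\item From $S$ alone, the focal points and the answers to \emph{all} gap searches are computed in $O(|\Omega|\,|M|)$ steps (Theorem \ref{thm:table}).
\item The main theorem of \cite{emt} holds with $\epsilon=O(1)$ for every meet-closed $M$, even if only a generating subset of $M$ is given with $\iota(M)$. If the ambient lattice offers only meets, joins and comparisons, it holds with $\epsilon=O(\log(|\iota(M)|+1))$ (Theorem \ref{thm:emt}).
\item After $O(|\Omega|\,|S|)$ steps of preprocessing, the bound of \cite{bhkknp} on the size of the circuits also bounds the time needed to find $M$ and to build them (Theorem \ref{thm:irr}).
\end{itemize}

Several ingredients are known. The circuit is that of \cite{bhkknp}. Closed sets are visited in the lexicographic manner of NextClosure \cite{ganter}, Close-by-One \cite{kuznetsov} and LCM \cite{lcm}. Deducing entries of a multiplication table from earlier entries is the idea behind the semigroup algorithm of Froidure and Pin \cite{fp}. Our contribution is a way of handling all gaps above one focal point together. One pass over stored unions proposes a candidate answer for each gap, and a counting identity then locates the first gap that hides a new focal point.

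Section \ref{sec:background} recalls the background and fixes the cost models. Section \ref{sec:main} presents our results, and Section \ref{sec:discussion} discusses their use in general and in DST. Section \ref{sec:conclusion} concludes. The appendices contain the proofs of the theorems and the data structures.

\section{Background of the method}\label{sec:background}

We write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$.

\subsection{Zeta and M\"obius transforms}

Let $(Q,\le)$ be a finite poset and let $f$ map $Q$ to an abelian group. The \emph{zeta transform} of $f$ in $(Q,\ge)$ is
\[
g(y)=\sum_{x\ge y}f(x),
\]
and $f$ is the \emph{M\"obius transform} of $g$. The transforms in $(Q,\le)$ are defined symmetrically. The multiplicative transforms of DST correspond to the group of positive reals.

\subsection{Sequences of graphs}\label{sec:graphs}

We use directed graphs on $Q$ in which, once loops are discarded, no node is both a tail and a head. To \emph{run} a sequence of such graphs, start from $f$, take the graphs in order, and for each arrow $(x,y)$ add the value at $x$ to the value at $y$.

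Suppose that a sequence computes the zeta transform in $(Q,\ge)$. Running it backwards with subtractions undoes each addition, and so computes the M\"obius transform. Reversing both the order of the graphs and their arrows transposes the linear map, and so gives the zeta transform in $(Q,\le)$. One sequence therefore yields all four transforms, with one group operation per arrow.

\subsection{Order theory}

An element of a finite lattice is \emph{join-irreducible} if it covers exactly one element, and \emph{meet-irreducible} if it is covered by exactly one. Let $P$ be a finite distributive lattice and $\mathcal I(P)$ its set of join-irreducibles. If $p\in\mathcal I(P)$ and $p\le x\vee y$, then $p\le x$ or $p\le y$. Hence $x\mapsto\{p\in\mathcal I(P):p\le x\}$ embeds $P$ as a sublattice of $2^{\mathcal I(P)}$. This is Birkhoff's representation. For $P=2^\Omega$, it is the usual representation of sets.

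\subsection{Focal points, iota elements and the EMT}

For a nonempty set $S\subseteq P$, let $M$ be the set of meets of the nonempty subsets of $S$. We say that $S$ \emph{generates} $M$. The \emph{iota elements} of $M$ are
\[
\iota(M)=\Bigl\{\textstyle\bigwedge\{x\in M:x\ge p\}\ :\ p\in\mathcal I(P),\ p\le x\text{ for some }x\in M\Bigr\}.
\]
A list $i_1,\dots,i_n$ of them is \emph{admissible} if $i_k\not\ge i_l$ whenever $k<l$. The least member of $M$ above $y\vee i_k$, when there is one, is called the \emph{proxy} of $y\vee i_k$. Theorem 3.2.2 of \cite{emt} states that the graphs with arrow sets
\begin{equation}\label{eq:emt}
E_k=\{(x,y)\in M^2: x\text{ is the proxy of }y\vee i_k\text{ and }x\le y\vee i_1\vee\dots\vee i_k\},
\end{equation}
for $k=1,\dots,n$, compute the zeta transform in $(M,\ge)$. It gives the bounds $O(n|M|)$ in space and $O(n|M|\epsilon)$ in time, where $\epsilon$ is the average cost of finding a proxy.

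\subsection{Cost models}\label{sec:cost}

All our algorithms are deterministic and run on a random access machine. An operation on values of $f$ has unit cost.

In the \emph{bitset model}, the elements of $P$ are given by Birkhoff's representation and a word has $\Theta(N)$ bits, where $N=|\mathcal I(P)|$. Bitwise Boolean operations, comparisons, shifts, additions, subtractions and finding the lowest set bit have unit cost. Only integers of $O(\log N)$ bits are multiplied. The bounds of \cite{emt} also charge one step for a union or an intersection of bitsets. On a machine with $\beta$-bit words, long enough to hold an address, each instruction above takes $O(\lceil N/\beta\rceil)$ steps, just as a union does. Our bounds must then be multiplied by this factor.

In the \emph{black-box model}, an element of $P$ is an opaque object that fills one memory cell. The operations $\wedge$, $\vee$ and $\le$ have unit cost, and ordinary words have only $O(\log|M|)$ bits.

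\section{Efficient M\"obius Transformations without search}\label{sec:main}

\subsection{Preliminary results}

In this subsection, $\Omega=[n]$ with $n\ge1$, the family $S\subseteq2^\Omega$ generates $M$, and $C=M\cup\{\Omega\}$. An empty intersection is equal to $\Omega$. The \emph{closure} $\cl(B)=\bigcap\{F\in S:B\subseteq F\}$ is the least member of $C$ containing $B$. We want to compute the \emph{proxy table}
\[
T(X,j)=\cl(X\cup\{j\}),\qquad X\in C,\ j\in\Omega .
\]
We have $T(X,j)=X$ for $j\in X$, and
\begin{equation}\label{eq:comm}
T(T(X,l),j)=\cl(X\cup\{l,j\})=T(T(X,j),l).
\end{equation}
For $X\in C$ and $0\le i\le n$, put
\[
K(X,i)=\{Y\in C: X\subseteq Y,\ Y\cap[i]=X\cap[i]\},\qquad A(X,i)=\bigcup_{Y\in K(X,i)}Y .
\]
As $i$ grows, $K(X,i)$ shrinks from the family of all closed supersets of $X$ to $K(X,n)=\{X\}$. Call $j$ \emph{active at $X$} if $j\notin X$ and $T(X,j)\in K(X,j-1)$. The next lemma and its corollary restate the construction of \cite{bhkknp}.

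\begin{lemma}[\emph{Splitting}]\label{lem:split}
If $j$ is active at $X$, then $K(X,j-1)$ is the disjoint union of $K(X,j)$ and $K(T(X,j),j)$. Otherwise, $K(X,j-1)=K(X,j)$.
\end{lemma}
\begin{proof}
Let $Y\in K(X,j-1)\setminus K(X,j)$. Then $j\in Y\setminus X$, so $X\subseteq T(X,j)\subseteq Y$. These three sets agree on $[j-1]$, and the last two contain $j$. Thus $j$ is active and $Y\in K(T(X,j),j)$. Conversely, if $j$ is active, every member of $K(T(X,j),j)$ contains $X\cup\{j\}$ and agrees with $X$ on $[j-1]$. It therefore lies in $K(X,j-1)\setminus K(X,j)$.
\end{proof}

\begin{corollary}[\emph{From the table to the graphs}]\label{cor:graphs}
Let $D_j=\{(T(X,j),X): j\text{ is active at }X\}$. The sequence $D_n,\dots,D_1$ computes the zeta transform in $(C,\supseteq)$, for values in any commutative semigroup. Each $D_j$ has at most $|C|-1$ arrows.
\end{corollary}
\begin{proof}
The tails of $D_j$ contain $j$ and its heads do not. By Lemma \ref{lem:split} and induction, the value at $X$ after $D_n,\dots,D_{i+1}$ is the sum of $f$ over $K(X,i)$. Take $i=0$. Each node is the head of at most one arrow of $D_j$, and $\Omega$ is the head of none.
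\end{proof}

Since $\Omega$ is never a head, deleting it when $\Omega\notin M$ leaves a sequence for $(M,\supseteq)$.

We now fix $X$ and $i$, and think of the entries $T(X,l)$ with $l\le i$ as known. A point $j>i$ with $j\notin X$ is \emph{inner} if $T(X,j)\in K(X,i)$, and \emph{outer} otherwise. In the algorithm, outer points will lead to closed sets already found, and inner points to new ones.

\begin{lemma}[\emph{First inner point}]\label{lem:first}
Let $j$ be the least inner point, or $j=n+1$ if there is none. No $l$ with $i<l<j$ is active at $X$. If $j\le n$, then $j$ is active at $X$.
\end{lemma}
\begin{proof}
An active $l>i$ is inner, because $K(X,l-1)\subseteq K(X,i)$. Now let $j\le n$ and $h\in T(X,j)\setminus X$. Then $h>i$ and $X\subseteq T(X,h)\subseteq T(X,j)$, so $h$ is inner. Hence $h\ge j$, which shows that $j$ is active.
\end{proof}

For $j>i$ with $j\notin X$, define
\begin{equation}\label{eq:cand}
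h(j)=\max\{l\le i: l\text{ is active at }X\text{ and }j\in A(T(X,l),l)\},\qquad Y_j=T\bigl(T(X,h(j)),j\bigr).
\end{equation}
We call $Y_j$ the \emph{candidate} of $j$. If the maximum is over the empty set, $j$ has no candidate.

\begin{lemma}[\emph{Candidates of outer points}]\label{lem:cand}
If $j$ is outer, then it has a candidate and $Y_j=T(X,j)$.
\end{lemma}
\begin{proof}
Let $h=\min(T(X,j)\setminus X)$. As $j$ is outer, $h\le i$. We have $T(X,j)\in K(X,h-1)\setminus K(X,h)$. By Lemma \ref{lem:split}, $h$ is active and $T(X,j)\in K(T(X,h),h)$. Hence $j\in A(T(X,h),h)$.

Suppose that $j\in A(T(X,l),l)$ for some active $l>h$. Then $j$ belongs to a set
\[
Y\in K(T(X,l),l)\subseteq K(X,l-1)\subseteq K(X,h).
\]
This closed set contains $T(X,j)$, and hence $h$. It also agrees with $X$ on $[h]$, which contradicts $h\notin X$. So $h(j)=h$, and $Y_j=\cl(X\cup\{h,j\})=T(X,j)$.
\end{proof}

An inner point may also have a candidate, which is then wrong. To detect this, put $\bar X_i=[i]\setminus X$ and
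\begin{equation}\label{eq:delta}
\delta_j=\sum_{l\in\bar X_i}\Bigl(|T(Y_j,l)|-|T(T(X,l),j)|\Bigr).
\end{equation}

\begin{lemma}[\emph{Counting test}]\label{lem:test}
Suppose that $X=\cl(X\cap[i])$, and let $U$ be the union of the sets $F\in S$ with $F\cap[i]=X\cap[i]$. Let $j>i$ and $j\notin X$. If $j$ has a candidate, then $\delta_j\ge0$. Moreover, $j$ is outer if and only if $j\notin U$, $j$ has a candidate, and $\delta_j=0$.
\end{lemma}
\begin{proof}
Since $Y_j\supseteq X\cup\{j\}$, we have $T(Y_j,l)\supseteq T(T(X,l),j)$ for every $l$. So $\delta_j\ge0$, with equality exactly when these two sets coincide for all $l\in\bar X_i$.

Let $j$ be outer. Lemma \ref{lem:cand} and \eqref{eq:comm} show that it has a candidate and that $\delta_j=0$. A set $F\in S$ with $F\cap[i]=X\cap[i]$ contains $\cl(X\cap[i])=X$. If it contained $j$, we would have $X\subseteq T(X,j)\subseteq F$, and $j$ would be inner. Thus $j\notin U$.

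Conversely, assume the three conditions and let $F\in S$ contain $X\cup\{j\}$. As $j\notin U$, the set $F$ contains some $l\in\bar X_i$. Therefore
\[
F\supseteq T(T(X,l),j)=T(Y_j,l)\supseteq Y_j .
\]
Intersecting over all such $F$ gives $T(X,j)\supseteq Y_j$. Since $Y_j$ contains $h(j)\in\bar X_i$, the point $j$ is outer.
\end{proof}

\begin{example}
Let $\Omega=[3]$, $S=\{\{1\},\{2\},\{1,3\},\{2,3\}\}$, $X=\emptyset$ and $i=2$. Then $U=\emptyset$, $h(3)=2$ and $Y_3=\{2,3\}$. We get $\delta_3=(3-2)+(2-2)=1$, so $3$ is inner. It leads to the new focal point $\{3\}$. If $\{1,3\}$ is removed from $S$, then $T(\{1\},3)=\Omega$ and $\delta_3=0$. In that case the candidate $\{2,3\}$ is the true value of $T(\emptyset,3)$.
\end{example}

Evaluating all the $\delta_j$ directly would take up to $n^2$ steps for a single $X$. However, we only need the first positive one. As they are nonnegative, it is enough to know where their partial sums become positive. After the two summations are exchanged, these partial sums can be read from quantities stored with the supersets of $X$. Appendix \ref{app:impl} uses this to find the first inner point in $O(n)$ steps.

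\subsection{Main results}

\begin{theorem}[\emph{Focal points and proxies from the support}]\label{thm:table}
Let $\Omega$ be a nonempty finite set, and let $S\subseteq2^\Omega$ generate $M$. Given $S$, one can compute $C=M\cup\{\Omega\}$, together with a pointer to $T(X,j)$ for every $X\in C$ and $j\in\Omega$, in $O(|\Omega|\,|M|)$ time and space in the bitset model.
\end{theorem}
\begin{proof}
See Appendix \ref{app:table}.
\end{proof}

\begin{theorem}[\emph{EMT without gap search}]\label{thm:emt}
Let $M$ be a meet-closed subset of a finite distributive lattice $P$, with $|M|\ge2$. Suppose that we are given an admissible list of its $n$ iota elements and a set $S$ that generates $M$, for instance $S=M$. Then $M$ and the graphs \eqref{eq:emt} can be constructed, and the zeta and M\"obius transforms on $M$ computed, in $O(n|M|)$ space and in time
\begin{enumerate}
\item[(a)] $O(n|M|)$ in the bitset model;
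\item[(b)] $O(n|M|\log(n+1))$ in the black-box model.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:emt}.
\end{proof}

If we do not insist on the particular graphs \eqref{eq:emt}, the factor $|\iota(M)|$ can be reduced as well.

\begin{theorem}[\emph{EMT with the fewest irreducibles}]\label{thm:irr}
Let $P$ be a finite distributive lattice with $N$ join-irreducibles, and let $S\subseteq P$ generate $M$, with $|M|\ge2$. Let $r$ be the smaller of the numbers of join-irreducible and meet-irreducible elements of the lattice $M\cup\{\bigvee P\}$. Then
\[
r\le\min\bigl(N,\ |S|,\ |\iota(M)|+1\bigr).
\]
In the bitset model, given only $S$, one can compute in time
\[
O(N|S|+r|M|)
\]
the set $M$ and a sequence of $r$ graphs, with at most $r|M|$ arrows in total, for the zeta transform in $(M,\ge)$. Each zeta or M\"obius transform in $(M,\ge)$ or $(M,\le)$ then takes at most $r|M|$ group operations.
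\end{theorem}
\begin{proof}
See Appendix \ref{app:irr}.
\end{proof}

Applying these theorems to the order dual of $P$ gives the same results for join-closed subsets. In $2^\Omega$, this amounts to complementing every set.

\section{Discussions}\label{sec:discussion}

\subsection{General usage}

Since $S\subseteq M\subseteq P$, the whole computation in Theorem \ref{thm:irr} takes $O(N|M|)$ steps. This is within the bound $O(N|P|)$ for transforming the entire lattice, whatever the size of the support. So the choice made in \cite{emt} between focal points and the generated sublattice is no longer needed to guarantee that bound.

\begin{example}
Let $\Omega=\mathbb F_2^d$ with $n=2^d$, and let $S$ be the family of nonempty affine subspaces. Then $M=S\cup\{\emptyset\}$ has $n^{\Theta(\log n)}$ members. Computing the focal points by pairwise intersections takes $\Theta(|M|^2)$ operations. The generated sublattice is the whole powerset, and a single hyperplane already has $2^{n/2}$ subsets. Our algorithm, which is told nothing about the linear structure, takes $O(n|M|)=|M|^{1+o(1)}$ steps. The last estimate also holds with words of logarithmic length.
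\end{example}

For methods based on sequences of graphs, the bound $O(|\Omega|\,|M|)$ is tight in the worst case, even among families exponentially smaller than the powerset. Indeed, Kennes \cite{kennes} proved that computing the zeta transform of a lattice by additions alone takes at least one addition per covering pair (see also \cite[Section 1.1]{kkw}). Let $n=|\Omega|$ and $1\le k\le n/2$, and let $M$ consist of $\Omega$ and of all sets with at most $k$ elements. The latter sets have average size at least $k/2$, so there are at least $k(|M|-1)/2$ covering pairs. This has order $n|M|$ when $k$ is any fixed fraction of $n$. We claim no lower bound for circuits that use subtraction.

\subsection{Dempster-Shafer Theory}

The commonality function of a mass function $m$ is $q(B)=\sum_{X\supseteq B}m(X)$. If $m(\Omega)>0$, then $q$ is positive, and the conjunctive weight function $w$ is defined by $q(B)=\prod_{X\supseteq B}w(X)^{-1}$ for all $B\subseteq\Omega$.

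\begin{corollary}[\emph{Fusion and decomposition}]
Let $m_1,\dots,m_t$ be mass functions on $\Omega$, given by their nonzero values, and let the union of their supports generate $M$. In the bitset model, $O(t\,|\Omega|\,|M|)$ steps suffice to compute:
\begin{enumerate}
\item[(a)] their commonality functions on $M$, after which the value of any of them at any $B\subseteq\Omega$ is available in $O(1+|B|)$ steps;
\item[(b)] their combination by Dempster's rule, provided that they are not totally conflicting;
\item[(c)] the conjunctive weight function of each $m_s$ with $m_s(\Omega)>0$, which is equal to $1$ outside $M$.
\end{enumerate}
\end{corollary}
\begin{proof}
Build the table of Theorem \ref{thm:table}. Starting at $\cl(\emptyset)$ and following one pointer for each element of $B$ leads to $\cl(B)$. This places the given masses on $C$, and Corollary \ref{cor:graphs} yields each $q_s$ on $C$. As $q_s(B)=q_s(\cl(B))$, we get (a).

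The unnormalized combination is supported in $M$ and has commonality function $\prod_sq_s$. One M\"obius transform on $M$ and a normalization give (b).

For (c), let $u$ be the multiplicative M\"obius transform of $q_s$ in $(M,\supseteq)$, extended by $1$ outside $M$. Here $M=C$, and a member of $M$ contains $B$ exactly when it contains $\cl(B)$. Hence $\prod_{X\supseteq B}u(X)=q_s(\cl(B))=q_s(B)$ for every $B$. By uniqueness of M\"obius inversion on $2^\Omega$, we have $w_s=1/u$.
\end{proof}

By complementation, the same bound holds for implicability functions and, when $m_s(\emptyset)>0$, for disjunctive weights. In that case, $M$ is the closure under union.

\section{Conclusion}\label{sec:conclusion}

We have shown that the focal points, all their proxies and the zeta and M\"obius transforms can be computed from the support with $O(|\Omega|)$ bitset operations per focal point. The best case of the EMT thus becomes a worst-case guarantee, which also covers the computation of the focal points. Two questions remain open. The first is whether the logarithm in the black-box bound can be removed. The second is whether the factor $\lceil|\Omega|/\beta\rceil$ can be avoided on a machine whose $\beta$-bit words are much shorter than the frame.

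\appendix

\section{Proofs of the main results}

\subsection{Theorem \ref{thm:table}}\label{app:table}

Let $\Omega=[n]$. The \emph{record} of a closed set $X$ holds $X$, $|X|$ and $n$ pointers, intended for the records of $T(X,1),\dots,T(X,n)$. It is \emph{complete} if all these pointers are correctly set, those with $j\notin X$ lead to complete records, and the auxiliary data of Appendix \ref{app:data} are stored. This definition is well founded, since $T(X,j)\supsetneq X$ for $j\notin X$.

Call a pair $(X,i)$ \emph{ready} if $X=\cl(X\cap[i])$, the pointers $T(X,l)$ are correctly set for $l\le i$, and those with $l\in\bar X_i$ lead to complete records. Appendix \ref{app:impl} proves the following statement.

\begin{proposition}\label{prop:step}
In the bitset model, after preprocessing $S$ in $O(n|S|)$ time and space, each of the following tasks takes $O(n)$ time and space.
\begin{enumerate}
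\item[(a)] Given $i$ and $B\subseteq[i]$, find the union and the intersection of $\{F\in S:F\cap[i]=B\}$.
\item[(b)] Given a ready pair $(X,n)$, complete the record of $X$.
\item[(c)] Given a ready pair $(X,i)$, find the least inner point $j$ (or $j=n+1$ if there is none), and complete records of $T(X,l)$ for all $l\notin X$ with $i<l<j$.
\end{enumerate}
\end{proposition}

We create a record for $X_0=\cl(\emptyset)=\bigcap S$ and call $\Explore(X_0,0)$, which is described in Algorithm \ref{alg:explore}. The pair $(X_0,0)$ is ready, and $K(X_0,0)=C$.

\begin{algorithm}[ht]
\caption{$\Explore(X,i)$}\label{alg:explore}
\KwIn{a ready pair $(X,i)$}
find $j$ by Proposition \ref{prop:step}(c), and set $T(X,l)$ for all $i<l<j$\;
\If{$j=n+1$}{complete the record of $X$ and \Return\;}
$V\leftarrow\bigcap\{F\in S:F\cap[j]=(X\cap[j-1])\cup\{j\}\}$\;
create a record for $Z= V\cap\bigcap_{l\in\bar X_{j-1}}T(T(X,l),j)$\;
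\For{$l=1$ \KwTo $j$}{
set $T(Z,l)$ to $Z$ if $l\in Z$, and to $T(T(X,l),j)$ otherwise\;}
$\Explore(Z,j)$\;
$T(X,j)\leftarrow Z$\;
$\Explore(X,j)$\;
\end{algorithm}

\paragraph{Correctness.}
We prove the following claim by induction on $n-i$. \emph{On a ready pair $(X,i)$, the call creates exactly one record for each member of $K(X,i)\setminus\{X\}$, and no other record. When it returns, these records and that of $X$ are complete.}

After the first line, $(X,j-1)$ is ready. By Lemmas \ref{lem:split} and \ref{lem:first}, $K(X,i)=K(X,j-1)$. If $j=n+1$, this family is $\{X\}$ and the claim holds. This covers the case $i=n$.

Let $j\le n$. We first check that $Z=T(X,j)$. Each set $F$ in the definition of $V$ contains $j$ and $X\cap[i]$, hence also $X$. So $Z$ is an intersection of closed sets containing $X\cup\{j\}$, and $Z\supseteq T(X,j)$. Conversely, let $F\in S$ contain $X\cup\{j\}$. If $F$ contains some $l\in\bar X_{j-1}$, then $F\supseteq T(T(X,l),j)\supseteq Z$. Otherwise, $F$ occurs in the definition of $V$, and again $F\supseteq Z$. Hence $Z=T(X,j)$.

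Next, $(Z,j)$ is ready. Indeed, $Z\cap[j]$ contains $(X\cap[i])\cup\{j\}$, whose closure is $Z$. Each $l\in[j]\setminus Z$ lies in $\bar X_{j-1}$, so the record of $T(X,l)$ is complete. Its $j$th pointer therefore leads to a complete record, which represents $T(Z,l)$ by \eqref{eq:comm}.

By induction, the first recursive call creates and completes the records of $K(Z,j)\setminus\{Z\}$, and completes that of $Z$. Once $T(X,j)$ is set, the pair $(X,j)$ is ready, and the second call does the same for $K(X,j)$. By Lemma \ref{lem:first}, $j$ is active at $X$. By Lemma \ref{lem:split}, $K(X,i)$ is then the disjoint union of $K(Z,j)$ and $K(X,j)$. This proves the claim.

\paragraph{Complexity.}
By the claim, the initial call produces exactly one complete record for each member of $C$. A call either makes no recursive call, or creates one record and makes two. So there are $2|C|-1$ calls. By Proposition \ref{prop:step}, each takes $O(n)$ time and space, apart from its recursive calls. Since $|S|\le|M|$ and $|C|\le|M|+1$, the total is $O(n|M|)$. Finally, $M$ is read from $C$, as $\Omega\in M$ if and only if $\Omega\in S$. \qed

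\subsection{Theorem \ref{thm:emt}}\label{app:emt}

\paragraph{Encoding.}
Let $L$ be the sublattice of $P$ generated by $M$, and put $\varphi(x)=\{k\in[n]:i_k\le x\}$ for $x\in L$. Suppose that $p\in\mathcal I(P)$ gives rise to the iota element $i_k$. Then
\begin{equation}\label{eq:prime}
p\le x\iff i_k\le x\qquad(x\in L).
\end{equation}
The implication from right to left holds because $p\le i_k$. The other one holds on $M$ by definition of $i_k$. It passes to meets, and it passes to joins because $p\le x\vee y$ forces $p\le x$ or $p\le y$.

By \eqref{eq:prime}, $\varphi$ maps meets to intersections and joins to unions. A join-irreducible $p$ below $x\in L$ is below $\bigvee M$, hence below a member of $M$. So it gives rise to an iota element, which lies between $p$ and $x$. It follows that $x=\bigvee_{k\in\varphi(x)}i_k$, and $\varphi$ is a lattice embedding. Admissibility gives $k\in\varphi(i_k)\subseteq[k]$. Therefore $u_k=i_1\vee\dots\vee i_k$ satisfies $\varphi(u_k)=[k]$.

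\paragraph{Part (a).}
Compute $\varphi(S)$ with $n|S|$ comparisons and apply Theorem \ref{thm:table}, noting that $n\le|\mathcal I(P)|$. Decode each member of $\varphi(M)$ with at most $n$ joins. If $T(\varphi(y),k)$ belongs to $\varphi(M)$, it encodes the proxy of $y\vee i_k$. Otherwise, there is no proxy. The remaining condition in \eqref{eq:emt} is $x\le y\vee u_k$, which is tested in constant time. All the $E_k$ are thus built in $O(n|M|)$ steps, and they have at most $n|M|$ arrows.

The condition $x\le y\vee u_k$ means that $\varphi(x)\setminus\varphi(y)\subseteq[k]$. Up to loops, $E_1,\dots,E_n$ is therefore the sequence of Corollary \ref{cor:graphs} for the points numbered backwards, restricted to $M$. So it computes the zeta transform, and Section \ref{sec:graphs} gives the other transforms.

\paragraph{Part (b).}
Run the same algorithm, storing each set of $\varphi(L)$ as the corresponding element of $L$. The empty union and $[0]$ are represented by a special symbol. Unions, intersections and inclusions become lattice operations, $[k]$ is represented by $u_k$, and $k\in\varphi(x)$ is tested by $i_k\le x$. Computing the cardinality of a new set, or scanning a set, takes $n$ such tests. Only two parts of Appendix \ref{app:impl} need more than this: the extraction of the $h(j)$ and the packed additions. We replace both by binary searches.

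For the first, form the nested sets
\[
B_l=\bigcup\{A(T(X,l'),l'): l\le l'\le i,\ l'\text{ active at }X\},\qquad l=i,\dots,1,
\]
with $O(n)$ joins. Then $h(j)$ is the largest $l$ with $j\in B_l$, and is found with $O(\log(n+1))$ tests for each $j$. For the second, find the first late point by binary search, evaluating \eqref{eq:Delta} directly in $O(n)$ steps each time. As $\iota(M)\subseteq M$, we have $n\le|M|$, so all integers have $O(\log|M|)$ bits. Each call of $\Explore$ now takes $O(n\log(n+1))$ steps, and the rest of part (a) is unchanged. \qed

\subsection{Theorem \ref{thm:irr}}\label{app:irr}

Identify $P$ with a sublattice of $2^\Omega$, where $\Omega=\mathcal I(P)$ is numbered as $[N]$. Then $M\cup\{\bigvee P\}=C$.

\paragraph{Join-irreducibles.}
For $p\in\Omega$, put
\[
c(p)=\cl(\{p\}),\qquad c^-(p)=c(p)\cap\bigcup\{F\in S:p\notin F\}.
\]
A point $p'\in c(p)$ lies in $c^-(p)$ exactly when $p\notin c(p')$. Hence $c^-(p)=\{p':c(p')\subsetneq c(p)\}$ and $c(p)\setminus c^-(p)=\{p':c(p')=c(p)\}$. Let $J$ be the set of points $p$ such that $p\notin\cl(c^-(p))$ and $p=\min(c(p)\setminus c^-(p))$. It is computed in $O(N|S|)$ steps.

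For $p\in J$, every closed proper subset of $c(p)$ lies in $\cl(c^-(p))\subsetneq c(p)$. So the sets $c(p)$ with $p\in J$ are join-irreducible in $C$, and they are distinct. We claim that $p\in\cl(c(p)\cap J)$ for every $p\in\Omega$, by induction on $|c(p)|$. If $p\in\cl(c^-(p))$, apply the induction hypothesis to the points of $c^-(p)$. Otherwise, the least $p'$ with $c(p')=c(p)$ belongs to $J$, and $p\in c(p')$. It follows that
\begin{equation}\label{eq:J}
X=\cl(X\cap J)\qquad(X\in C).
\end{equation}
Thus every member of $C$ is a join of sets $c(p)$ with $p\in J$, and these are all the join-irreducibles. Each of them is an iota element or $\Omega$. So $|J|\le\min(N,|\iota(M)|+1)$.

\paragraph{Meet-irreducibles.}
The meet-irreducibles of $C$ are the members of $S$ that differ from the intersection of their proper supersets in $S$. In particular, $r\le|S|$. Sort $S$ by decreasing cardinality, in $O(N|S|)$ steps. Starting from an empty list $G$, append each $F$ in turn unless it is the intersection of the members of $G$ that contain it. By induction, every processed set is an intersection of members of $G$. So exactly the meet-irreducibles are appended. We stop as soon as $|G|>|J|$. This takes $O(N|S|)$ steps and determines $r$.

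\paragraph{Case $r=|J|$.}
By \eqref{eq:J}, the map $\psi(X)=X\cap J$ is an order isomorphism from $C$ onto $\psi(C)$. This family consists of $J$ and of the intersections of members of $\psi(S)$. Theorem \ref{thm:table} and Corollary \ref{cor:graphs}, on the ground set $J$, give the $r$ graphs in $O(r|M|)$ steps.

It remains to label each node with the set $X$ it represents. Locate $\psi(F)$ for each $F\in S$ by following at most $r$ pointers from the least node. Give this node the value $F$, and give all other nodes the value $\Omega$. Running the graphs in the semigroup $(2^\Omega,\cap)$ leaves the value $\bigcap\{F\in S:F\supseteq X\}=X$ at $\psi(X)$.

\paragraph{Case $r=|G|<|J|$.}
Put $\psi(B)=\{F\in G:B\subseteq F\}$ for $B\subseteq\Omega$. Each $X\in C$ is the intersection of the members of $\psi(X)$, so $\psi$ is an order anti-isomorphism from $C$ onto $\psi(C)$. Moreover, $\psi(\cl(B))=\psi(B)=\bigcap_{p\in B}\psi(\{p\})$. Hence $\psi(C)$ consists of $G$ and of the intersections of the $N$ sets $\psi(\{p\})$. These sets are computed, and their duplicates removed with a trie, in $O(Nr)\le O(N|S|)$ steps.

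Apply Theorem \ref{thm:table} and Corollary \ref{cor:graphs} on the ground set $G$, and decode each node with at most $r$ intersections. This takes $O(r|M|)$ steps and gives a sequence for $(C,\subseteq)$. Its transpose is a sequence for $(C,\supseteq)$.

\medskip
In both cases there are at most $r(|C|-1)\le r|M|$ arrows, each directed from a set to a proper subset. If $\Omega\notin M$, delete it. Section \ref{sec:graphs} gives the other three transforms. \qed

\section{Implementation}\label{app:impl}

This appendix proves Proposition \ref{prop:step}.

\subsection{Data structure}\label{app:data}

\paragraph{The support.}
Store $S$ in a binary trie of depth $n$. A node of depth $i$ corresponds to a set $B\subseteq[i]$, and holds the union and the intersection of the sets $F\in S$ with $F\cap[i]=B$. Inserting a set takes $O(n)$ steps, and so does a query. For a missing node, the answers are $\emptyset$ and $\Omega$. This proves part (a).

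\paragraph{The records.}
Cut $[n]$ into consecutive blocks $I_1,\dots,I_s$ of at most $\lceil\sqrt n\,\rceil$ points each, with $s\le\lceil\sqrt n\,\rceil$. Let $I_0$ be the set of their right endpoints, and let $\lambda=\lceil\log_2(n^3+1)\rceil$. The auxiliary data of a complete record $X$ are:
\begin{itemize}
\item the sets $A(X,l)$ for $0\le l\le n$;
\item the sums $\sigma(X,t)=\sum_{j\le t}|T(X,j)|$ for $0\le t\le n$, each at most $n^2$;
\item for $0\le k\le s$, the integer $W(X,k)$ whose successive digits in base $2^\lambda$ are the $\sigma(X,t)$ with $t\in I_k$.
\end{itemize}
Each $W(X,k)$ has at most $\lambda\lceil\sqrt n\,\rceil=O(n)$ bits, so it fills $O(1)$ words.

Let $(X,n)$ be ready. A point $l\notin X$ is active exactly when $T(X,l)\cap[l-1]\subseteq X$, which is tested in constant time. We have $A(X,n)=X$. By Lemma \ref{lem:split}, $A(X,l-1)$ is $A(X,l)\cup A(T(X,l),l)$ if $l$ is active, and $A(X,l)$ otherwise. The sums $\sigma$ come from the stored cardinalities, and packing them takes $O(n+s)$ shifts and additions. This proves part (b).

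\subsection{Computation of the candidates}

Let $(X,i)$ be ready. Initialize $R=\Omega\setminus(X\cup[i])$, and go through the active points $l\le i$ in decreasing order. For each of them, list the points $j$ of $R\cap A(T(X,l),l)$ by repeatedly finding the lowest set bit. Set $Y_j=T(T(X,l),j)$ for these points, and remove them from $R$.

Each point is listed at most once, namely at $l=h(j)$. So this takes $O(n)$ steps and computes all the candidates \eqref{eq:cand}, as pointers to complete records. At the end, $R$ is the set of points without a candidate.

Obtain the set $U$ of Lemma \ref{lem:test} from the trie. Let $j_0$ be the least point of $R\cup(U\setminus X)$, or $n+1$ if this set is empty. By Lemma \ref{lem:test}, $j_0$ is inner if $j_0\le n$, and a point $j\notin X$ with $i<j<j_0$ is inner exactly when $\delta_j>0$.

\subsection{Computation of the first inner point}

For $j\in X\cup[i]$, put $Y_j=T(X,j)$, which is already known. Formula \eqref{eq:delta} then gives $\delta_j=0$, by \eqref{eq:comm}. Now $Y_j$ and $\delta_j\ge0$ are defined for all $j<j_0$. For these $j$, let
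\[
\alpha_j=\sum_{l\in\bar X_i}|T(Y_j,l)| .
\]
If $j\in X$, then $Y_j=X$, and this common value is computed once, in $O(n)$ steps. If $j\notin X$, then the record of $Y_j$ is complete and $T(Y_j,l)=Y_j$ for $l\in X$. Hence
\[
\alpha_j=\sigma(Y_j,i)-|X\cap[i]|\cdot|Y_j| .
\]
All the $\alpha_j$ and their partial sums are thus obtained in $O(n)$ steps. Summing \eqref{eq:delta} over $j\le t$ and exchanging the summations gives, for $t<j_0$,
\begin{equation}\label{eq:Delta}
\Delta(t):=\sum_{j\le t}\delta_j=\sum_{j\le t}\alpha_j-\sum_{l\in\bar X_i}\sigma(T(X,l),t).
\end{equation}

Call $t\in[n]$ \emph{late} if $t\ge j_0$, or if $t<j_0$ and $\Delta(t)>0$. Since the $\delta_j$ are nonnegative, $t$ is late exactly when there is an inner point $j\le t$. So the least inner point is the first late point.

For any $k$, the integer $\sum_{l\in\bar X_i}W(T(X,l),k)$ is computed in $O(n)$ steps. There is no carry between its digits, because each digit sum is at most $n\cdot n^2<2^\lambda$. Its digits are therefore the values of the last sum in \eqref{eq:Delta} for all $t\in I_k$. So $O(n)$ steps decide which points of $I_k$ are late.

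Do this first for $k=0$. If no endpoint is late, then $n$ is not late and there is no inner point. Otherwise, the first late endpoint identifies the block $I_k$ that contains the first late point. A second evaluation, for this $k$, finds that point.

Let $j$ be the result, with $j=n+1$ if there is no inner point. Every $l\notin X$ with $i<l<j$ is outer, so $T(X,l)=Y_l$ by Lemma \ref{lem:cand}. We already hold a pointer to a complete record of this set. This proves part (c), and hence Proposition \ref{prop:step}. \qed

\end{document}
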